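# The Exact Value of Out-of-Domain Unlabeled Data to an Efficient Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much out-of-domain unlabeled data help a computationally efficient learner, for shifts of any size. The task is to classify a mixture of two Gaussians in $\mathbb R^d$ from $m=d^a$ labeled samples, $a<1$, and $n=d^b$ unlabeled samples. The unlabeled samples come from an *arbitrary* distribution within distance $\alpha$ of the true one, in Wasserstein or total variation distance. We show that the optimal error is a step function of the single number $(b-1)/\min\{1/2,1-a\}$, and that the height of each step is given by a transport problem in the plane. A polynomial-time algorithm attains this error without knowing $\alpha$. No statistical query algorithm does better, even with unrestricted use of the labeled sample. The two bounds agree except on the edges of the steps and at countably many $\alpha$. In particular, an arbitrarily small increase in the shift can raise the number of unlabeled samples needed to beat random guessing from $d$ to $d^3$, and no fixed exponent suffices for all shifts at which unlabeled data help.

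## 1 Introduction

Unlabeled data are cheap because they are collected wherever they can be found. For the same reason, they seldom follow the distribution on which a classifier will be tested. Saberi et al. (2024) asked how such data trade off against labels in polynomial time, when their distribution lies in a Wasserstein ball of radius $\alpha$ around the true one. They analyzed a mixture of two Gaussians whose shifted version is again such a mixture, and obtained a dimension-free label requirement for $\alpha=O(1/d)$ and $n=\Omega(d^3)$. They left lower bounds and larger shifts open.

This paper gives the trade-off for the whole ball and for any constant radius. For even $k$, put
$$n_k=d\cdot\min\{\sqrt d,\;d/m\}^{\,k-2}.$$
When $n$ lies between $n_k$ and $n_{k+2}$, an efficient learner can exploit the first $k$ moments of the unlabeled distribution. It keeps improving its classifier until the shift is large enough to make these moments look Gaussian in the direction that remains to be learned. At that point it cannot improve further. Where this happens is a two-dimensional question, so the limiting error has an exact, dimension-free formula.

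Sections 1.1–1.3 cover earlier work, contributions and notation. Section 2 states the problem, Section 3 the method and Section 4 the guarantees. Section 5 works out an example and Section 6 concludes. Proofs are in the appendices.

### 1.1 Prior works

The two-Gaussian model is a standard test case for the value of unlabeled data (Carmon et al., 2019; Deng et al., 2021). Without shift, Țifrea et al. (2023) found its minimax rates, and a spectral method succeeds once $n\gg d$. Azar and Nadler (2024) studied computational trade-offs between labeled and unlabeled samples under sparsity, and Chakraborty and Nandy (2026) studied transfer between Gaussian mixtures for clustering. Our shifted distribution has no parametric form, and the shift is the only source of hardness. Using a small trusted sample together with a large untrusted one goes back to Charikar et al. (2017). Pittas and Pensia (2024) study estimation under combined transport and outlier corruptions.

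Our lower bound adapts the hidden-direction construction of Diakonikolas et al. (2017), within the framework of Feldman et al. (2017). Growing a subspace by means of conditional moments is due, for multi-index models, to Diakonikolas et al. (2025) and Damian et al. (2025). The former use $d^{O(k)}$ samples. The latter reach $d^{k/2}$, with exactly Gaussian features. Tensor unfolding and the use of side information in tensor PCA appear in Montanari and Richard (2014). Removing outliers by regret minimization is due to Dong et al. (2019) and Hopkins et al. (2020).

The new difficulty here is to obtain the optimal exponent and the optimal error together under an arbitrary shift. With $n_k$ samples the signal can be polynomially weak, and the points that spoil it are outliers along an unknown direction.

### 1.2 Main contributions

(i) Theorem 4.1 gives a polynomial-time algorithm for each step. One algorithm serves all radii and all three distances. Its main ingredient is a filter that uses the labels to control moments along a direction that it cannot yet estimate.

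(ii) Theorem 4.2 gives a matching statistical query lower bound. The two theorems determine both the sample exponents and the limiting error (Corollary 4.3).

(iii) Theorem 4.4 shows that there are infinitely many distinct steps, and that they converge to the information-theoretic limit. Proposition 5.1 locates the first jump explicitly.

### 1.3 Notation and definitions

We write $\gamma$ for the standard normal law and $\Phi$ for its distribution function. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The monic Hermite polynomials are $\mathrm{He}_j$. The Hermite tensor $H_j(y)$ is the symmetric multilinear form
$$H_j(y)[x_1,\dots,x_j]=\sum_{\mathcal M}(-1)^{|\mathcal M|}\prod_{\{p,q\}\in\mathcal M}\langle x_p,x_q\rangle\prod_{p\text{ unmatched}}\langle x_p,y\rangle, \tag{1}$$
where $\mathcal M$ runs over the partial matchings of $\{1,\dots,j\}$. We also regard it as a vector in $\mathbb R^{d^j}$.

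The transport distance with cost $c$ is $\mathcal W_c$ (Definition A.1). Throughout, $c(x,x')$ is one of
$$\|x-x'\|,\qquad \|x-x'\|^2,\qquad \mathbf 1\{x\ne x'\}.$$
The last cost gives total variation, for which we assume $\alpha<1$.

**Definition 1.1 (Statistical queries).** Given $\varphi:\mathbb R^d\to[0,1]$ with mean $p$ under the unlabeled distribution, the oracle $\mathrm{VSTAT}(n)$ returns any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

This is the accuracy that $n$ samples provide. Lower bounds for this oracle are standard evidence of hardness, although they do not cover every polynomial-time algorithm.

## 2 Problem definition

Fix a known $s>0$. For an unknown unit vector $u\in\mathbb R^d$, let $P_0$ be the law of $(X,y)$, where
$$y\sim\mathrm{Unif}\{\pm1\},\qquad X=ysu+G,\qquad G\sim\mathcal N(0,I_d).$$
Let $P_1$ be any law on $\mathbb R^d$ with $\mathcal W_c(P_{0,X},P_1)\le\alpha$. We call such a pair $(u,P_1)$ *admissible*. The learner receives independent samples
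$$S_0\sim P_0^m,\qquad S_1\sim P_1^n,\qquad m=d^a,\quad n=d^b,$$
with $0<a<1<b$ fixed and $d\to\infty$. For a unit vector $\theta$, the classifier $\mathrm{sign}\langle\theta,\cdot\rangle$ has error
$$R(\theta)=\Phi(-s\langle\theta,u\rangle).$$
Since $m\ll d$, the labels alone give error $1/2-o(1)$.

Suppose that $\langle\theta,u\rangle=r$. In the plane spanned by $\theta$ and $u$, with $\theta$ as the first axis, $X$ has law
$$P^{(r)}=\tfrac12\sum_{y=\pm1}\mathcal N\big(ys\,(r,\sqrt{1-r^2}),\,I_2\big).$$

**Definition 2.1 (Cost of hiding).** A law $Q$ of $(Y_1,Y_2)\in\mathbb R^2$ is *$k$-matched* if $\mathbb E[\mathrm{He}_j(Y_2)\mid Y_1]=0$ for $1\le j\le k$. Put
$$\alpha_k(r)=\inf_{Q\ k\text{-matched}}\mathcal W_c(P^{(r)},Q),\qquad r_k(\alpha)=\inf\{r\in[0,1]:\alpha_k(r)\le\alpha\}.$$
For $k=\infty$, the constraint says that $Y_2\sim\gamma$ is independent of $Y_1$.

Note that $\alpha_k(1)=0$ and $\alpha_k(-r)=\alpha_k(r)$. The exponent of $n_k$ is
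$$b_k(a)=1+(k-2)\min\{1/2,\,1-a\}.$$
From now on, $k\ge2$ is even.

## 3 Proposed method: Label-Guided Moment Filtering (LMF)

The method keeps a unit vector $\theta$, initially arbitrary, and looks for the residual $v=u-\langle\theta,u\rangle\theta$. Both samples are divided into independent batches. From here on, $m$ and $n$ in the description and analysis of the method denote batch sizes.

A labeled batch gives $\hat u=(sm)^{-1}\sum y_iX_i$. Projecting out $\theta$ and adding independent noise along $\theta$ gives a *hint*
$$z\sim\mathcal N\big(v,\;I/(s^2m)\big).$$
A hint is unbiased, but nearly orthogonal to $v$.

Let $Y^1,\dots,Y^n$ be an unlabeled batch. For weights $\omega\in[0,1]^n$, write $\mathbb E_\omega F=n^{-1}\sum_l\omega_lF(Y^l)$. Let $\zeta=\langle v,Y\rangle$. For $f:\mathbb R\to[0,1]$, evaluated at $\langle\theta,Y\rangle$, define
$$A_{t;h,h'}=\mathbb E_\omega\big[f\,H_{t+h+h'}(Y)[v^{\otimes t},\cdot,\cdot]\big]\in\mathbb R^{d^h\times d^{h'}},\qquad \Sigma_{t,h}=\mathbb E_\omega\big[\zeta^{2t}H_hH_h^\top\big]. \tag{2}$$
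The estimate $\hat A_{t;h,h'}$ replaces the $t$ copies of $v$ by $t$ fresh hints.

Let $M(\omega)$ be the block-diagonal matrix with one block $A_{t;h,h'}$ for each order $1\le j\le k$ and each test function $f\in\mathcal F_d$ (Definition A.2). The shape of the block is
$$(t,h,h')=\begin{cases}(j-2,\,1,\,1)&\text{if }a>1/2\text{ and }j\ge2,\\ (0,\lceil j/2\rceil,\lfloor j/2\rfloor)&\text{otherwise.}\end{cases}$$

**Definition 3.1 (LMF).** Repeat the following round polylogarithmically many times. Each round takes a fresh unlabeled batch and starts from $\omega_l=\mathbf 1\{\|Y^l\|\le2\sqrt d\}$.

1. Lower the weights until the matrices $\Sigma_{t,h}$ have controlled norm.
2. Lower them further until $M(\omega)$ has few large singular values.
3. Let $V\subset\mathbb R^d$ be spanned by $\theta$ and by directions extracted from the leading singular vectors of $\hat M(\omega)$.
4. Replace $\theta$ by the normalized projection of a fresh $\hat u$ onto $V$.

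The thresholds are specified in Appendix B. They depend on neither $\alpha$ nor $c$.

### 3.1 Optimizing the weights: algorithm and guarantees

The matrices in (2) depend on $v$, so each estimate of them uses up labels. The weights must therefore be found from few estimates. Steps 1 and 2 both rely on the next lemma. In it, $\mathrm{Loss}(\omega)$ is the weight removed from points that the shift has moved only slightly (Definition A.3). It is an affine function of $\omega$.

**Lemma 3.2.** Let $N(\omega')$ be a matrix of size $d^{O(1)}$ that is linear in $\omega'$. Let $\mathcal B$ be a closed convex subset of the nuclear-norm unit ball. Suppose that:

- for all $0\le\omega'\le\omega$, we have $\|N(\omega')\|\le U$ and can estimate $N(\omega')$ within $\eta\le U$ in operator norm;
- for each $B\in\mathcal B$, we can compute $0\le\omega^B\le\omega$ with $\langle B,N(\omega^B)\rangle\le\tau$ and $\mathrm{Loss}(\omega^B)\le\mathrm{Loss}(\omega)+\ell$.

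Then $J$ estimates suffice to compute $\bar\omega\le\omega$ with $\mathrm{Loss}(\bar\omega)\le\mathrm{Loss}(\omega)+\ell$ and
$$\max_{B\in\mathcal B}\langle B,N(\bar\omega)\rangle\le\tau+2\eta+CU\sqrt{(\log d)/J}.$$

Each estimate is followed by one convex program over $\mathcal B$. Our sets $\mathcal B$ are given by explicit spectral constraints, so LMF runs in time polynomial in $n$ and $d^k$.

## 4 Theoretical guarantees and generalization bounds

**Theorem 4.1 (Upper bound).** If $b>b_k(a)$, then LMF runs in polynomial time and its output satisfies
$$\langle\hat\theta,u\rangle\ge r_k(\alpha)-o(1),\qquad R(\hat\theta)\le\Phi(-s\,r_k(\alpha))+o(1),$$
with probability $1-o(1)$, uniformly over admissible pairs.

The proof is in Appendix B, as are those of the results below. The next theorem shows that more unlabeled data bring nothing until $n$ reaches $n_{k+2}$.

**Theorem 4.2 (Lower bound).** Let $b<b_{k+2}(a)$, and let $r\in[0,1]$ satisfy $\alpha_k(r)<\alpha$. There are $\delta>0$ and a prior on admissible pairs with the following property. Consider any learner that sees $S_0$, makes at most $\exp(d^\delta)$ adaptive queries to $\mathrm{VSTAT}(n)$, and outputs any classifier. For some valid oracle, its expected error is at least
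$$\Phi(-sr)-o(1).$$
If it outputs a unit vector $\theta$, then $\langle\theta,u\rangle\le r+o(1)$ with probability $1-o(1)$.

The infimum of the $r$ allowed here is the left limit $r_k(\alpha-)$. Since $r_k$ is monotone, this equals $r_k(\alpha)$ outside a countable set. We obtain the main result.

**Corollary 4.3 (The trade-off).** Suppose that
$$k-2<\frac{b-1}{\min\{1/2,\,1-a\}}<k.$$
For all but countably many $\alpha>0$, the limiting error $\Phi(-s\,r_k(\alpha))$ is attained in polynomial time, and no learner as in Theorem 4.2 has a smaller worst-case limiting error.

Thus $d^{0.01}$ labels are worth as much as $\sqrt d$ labels. Beyond $\sqrt d$, step $k$ begins on the curve $nm^{k-2}=d^{k-1}$.

Both theorems bound $\langle\theta,u\rangle$. Among unit-norm linear classifiers, they therefore also give the optimal value of every bounded decreasing loss of the margin $y\langle\theta,X\rangle$. This includes the robust loss of Saberi et al. (2024).

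**Theorem 4.4 (Shape of the steps).**

1. We have $r_k(\alpha)>0$ if and only if $\alpha<\alpha_k(0)$. Moreover, $r_k(\alpha)\to1$ as $\alpha\to0$.
2. As $k\to\infty$, $\alpha_k(r)\uparrow\alpha_\infty(r)$ and $r_k(\alpha)\uparrow r_\infty(\alpha)$. Even a computationally unbounded learner that knows $P_1$ has worst-case error at least $\Phi(-s\,r_\infty(\alpha-))-o(1)$.
3. For every finite $k$, $\alpha_k(0)<\alpha_\infty(0)$.

Hence polynomially many unlabeled samples beat random guessing for every $\alpha<\alpha_\infty(0)$, but the required exponent diverges as $\alpha\uparrow\alpha_\infty(0)$.

## 5 A worked example

**Proposition 5.1.** For $c(x,x')=\|x-x'\|^2$,
$$\alpha_2(0)=\alpha_4(0)=\big(\sqrt{1+s^2}-1\big)^2<\alpha_6(0).$$

For $s=\sqrt3$, the critical radius is $1$. The table gives the number of unlabeled samples at which one beats random guessing, up to arbitrarily small powers of $d$. The entries of the last column are also necessary for statistical query learners.

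| Labels $m$ | $\alpha<1$ | $1<\alpha<\alpha_6(0)$ |
|---|---|---|
| $d^{a}$, $a\le1/2$ | $d$ | $d^3$ |
| $d^{3/4}$ | $d$ | $d^2$ |
| $d^{9/10}$ | $d$ | $d^{7/5}$ |

The step $k=4$ is skipped here. A shift that restores unit variance leaves the fourth moment too small, and a few distant points repair this at negligible cost.

## 6 Conclusion

The value of out-of-domain unlabeled data depends on how many moments the learner can afford to read and on how many the shift can afford to imitate. The sample sizes determine the first number through $b_k(a)$. The radius determines the second through $\alpha_k(r)$.

The results are asymptotic, assume a known in-domain covariance, and leave the boundaries $b=b_k(a)$ open. LMF works directly on samples, whereas the lower bound concerns statistical queries. Deriving the same lower bound by reduction from a standard average-case problem would be of interest.

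## A Auxiliary definitions

We write $x\lesssim y$ for $x\le(\log d)^Cy$, and "whp" for "with probability at least $1-d^{-\epsilon}$". The constants $C,\epsilon>0$ do not depend on $d$ and may change from line to line.

**Definition A.1.** $\mathcal W_c(P,Q)$ is the minimum of $\mathbb E\,c(X,Y)$ over couplings of $X\sim P$ and $Y\sim Q$.

**Definition A.2.** $\mathcal F$ is a fixed enumeration of the continuous, compactly supported, piecewise linear functions $\mathbb R\to[0,1]$ with rational vertices. $\mathcal F_d$ consists of its first $\lceil\log d\rceil$ members.

**Definition A.3.** Couple each unlabeled point $Y^l$ optimally with $X^l=y_lsu+G^l$, independently over $l$. The *good set* and the *loss* are
$$\mathcal G=\{l:\|Y^l-G^l\|\le\log d,\ \|Y^l\|\le2\sqrt d\},\qquad \mathrm{Loss}(\omega)=\frac1n\sum_{l\in\mathcal G}(1-\omega_l).$$

**Definition A.4.** Put $\Gamma_{t,h}=\|\Sigma_{t,h}\|$ and $\Gamma^*_{t,h}=\max_{t'\le t,\,h'\le h}\Gamma_{t',h'}$. These can only decrease when weights are lowered. Since $H_0=1$ and $\|v\|\le1$, we have $\Gamma_{0,0}\le1$ and $\Gamma_{t,0}\le\Gamma_{t-1,1}$.

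**Definition A.5.** A law $Q$ is *nearly $k$-matched* if it is $(k-1)$-matched and $D(Y_1):=-\mathbb E[\mathrm{He}_k(Y_2)\mid Y_1]\ge0$. Its *penalty* $\mathrm{pen}(Q)$ is $\mathbb E D(Y_1)$ if $k=2$ and $c$ is the squared distance, and is $0$ otherwise.

## B Proofs of theorems

### Proof of Lemma 3.2

Run follow-the-regularized-leader on $\mathcal B$ with the squared Schatten-$p$ norm, $p=1+1/\log d$. For any gains $\hat N_1,\dots,\hat N_J$ of operator norm at most $2U$, its choices $B_i$ satisfy (Kakade et al., 2012)
$$\max_{B\in\mathcal B}\sum_i\langle B,\hat N_i\rangle\le\sum_i\langle B_i,\hat N_i\rangle+CU\sqrt{J\log d}.$$
Let $\hat N_i$ be an estimate of $N(\omega^{B_i})$, and put $\bar\omega=J^{-1}\sum_i\omega^{B_i}$. Replacing each estimate by its true value changes each inner product by at most $\eta$. The claims follow because $N$ is linear and the loss is affine. ∎

### Proof of Theorem 4.1

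Decrease $a$ and $b$ slightly, preserving $b>b_k(a)$ and whether $a>1/2$, and use batches of sizes $m=d^a$ and $n=d^b$. Polynomially many batches are then available. We use polylogarithmically many, so all whp events below hold together. The hypothesis becomes
$$\frac{d^{k/2}}n\le d^{-\epsilon}\quad(a\le\tfrac12),\qquad\qquad \frac dn\Big(\frac dm\Big)^{k-2}\le d^{-\epsilon}\quad(a>\tfrac12). \tag{3}$$
Steps 1–4 analyze one round.

**Step 1: control of norms.** Put
$$\lambda_{t,h}=1+\frac{d^h}n\Big(\frac dm\Big)^{2t}.$$
Let $\mathcal I=\{(0,h):1\le h\le k/2\}$ if $a\le1/2$, and $\mathcal I=\{(t,h):t\ge0,\ h\ge1,\ 2t+h\le k-1\}$ otherwise. We obtain weights of loss $o(1)$ such that
$$\Gamma_{t,h}\lesssim\lambda_{t,h}\qquad\text{for all }(t,h)\in\mathcal I. \tag{4}$$

First we record the estimation error. For $T\ge0$, let $T_i=\max\{T-i,0\}$. If $1\le i\le2T$, then $T_i<T$ and $2T_i+i\le2T$, so
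$$m^{-i}\lambda_{T_i,h+i}\le\frac1m+\frac{d^h}n\Big(\frac dm\Big)^{2T}. \tag{5}$$
If $t\le2T$, then $T_i+T_{i'}\ge t-i-i'$. Auxiliary Lemmas 1 and 2 therefore give, whp,
$$\|\hat A_{t;h,h}-A_{t;h,h}\|\lesssim\sum_{1\le i+i'\le t}\big(m^{-i}\Gamma^*_{T_i,h+i}\big)^{1/2}\big(m^{-i'}\Gamma^*_{T_{i'},h+i'}\big)^{1/2}. \tag{6}$$

Treat the pairs of $\mathcal I$ in lexicographic order. Let $(T,h)$ be the current pair and $\lambda=\lambda_{T,h}$. By induction and (3), $\Gamma_{t,0}\le\Gamma_{t-1,1}\lesssim1$ for $1\le t\le T$. Suppose that we know $\Gamma_{T,h}\le U$, where $U\ge\lambda$. Initially $U=d^C$ will do, because all retained points have norm at most $2\sqrt d$.

Estimate $\Sigma_{T,h}$ by $\hat A_{2T;h,h}$ with $f=1$. There are two sources of error.

- Each remainder term in Auxiliary Lemma 1 is at most $C(\Gamma_{t_1,h_1}\Gamma_{t_2,h_2})^{1/2}$, where both pairs are coordinatewise at most $(T,h)$ and at least one differs from it. This is $\lesssim\sqrt{\lambda U}$.
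- In (6), a factor with $i\ge1$ involves the earlier pair $(T_i,h+i)\in\mathcal I$, so it is $\lesssim\sqrt\lambda$ by (5). A factor with $i=0$ is $\lesssim\sqrt U$.

The error is thus $\eta\lesssim\sqrt{\lambda U}$, and this remains true for all smaller weights.

Let $\mathcal B$ be the set of positive semidefinite matrices of trace one, and put
$$\omega^B_l=\omega_l\,\mathbf 1\{H_h(Y^l)^\top BH_h(Y^l)\le(\log d)^{C}\lambda\}.$$
By Auxiliary Lemma 3(i) and Markov's inequality, this adds at most $(\log d)^{-3}$ to the loss when $C$ is large. Also
$$\langle B,\Sigma_{T,h}(\omega^B)\rangle\le(\log d)^C\lambda\,\Gamma_{T,0}\lesssim\lambda.$$
So Lemma 3.2 with $J=O(\log d)$ halves $U$ as long as $U\ge(\log d)^{C'}\lambda$. After $O(\log d)$ halvings, $\Gamma_{T,h}\lesssim\lambda$. Earlier bounds persist because the weights only decrease. This proves (4).

**Step 2: control of rank.** By (3), (4) and Auxiliary Lemma 1, there is $U\lesssim1$ with $\|M(\omega')\|\le U$ for all $\omega'\le\omega$. Blocks with $t=0$ are known exactly. For the others, apply (6) with $T=k/2-1$ and $h=1$. In each term, one factor is at most $d^{-\epsilon}$ by (3)–(5), and the other is $\lesssim1$. So $M(\omega')$ can be estimated within $\eta=d^{-\epsilon}$.

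Let $\mathcal B$ consist of the block-diagonal matrices with $\|B\|_*\le1$ and $\|B\|_F\le K^{-1/2}$. Obtain $\omega^B$ by deleting each point for which some block $B^{j,f}$ has
$$|\langle B^{j,f},H_{h+h'}(Y^l)\rangle|>\delta.$$
By Auxiliary Lemma 3(ii), the added loss is $\lesssim(K^{-1/2}+d^{-\epsilon})/\delta$.

A block with $t=0$ contributes at most $\delta$ to $\langle B,M(\omega^B)\rangle$. For the other blocks, write $p_t=H_t(Y)[v^{\otimes t}]$, a polynomial in $\zeta$ with bounded coefficients. By (1),
$$H_{t+2}(Y)[v^{\otimes t},\cdot,\cdot]=p_tH_2(Y)-t\,p_{t-1}(vY^\top+Yv^\top)+t(t-1)p_{t-2}\,vv^\top.$$
The first term contributes at most $\delta\,\mathbb E_\omega|p_t|\lesssim\delta$. The weighted averages of the other two have Frobenius norm $\lesssim1$ by (4) and Auxiliary Lemma 1, so they contribute $\lesssim K^{-1/2}$.

The hidden factors do not depend on $\delta$ or $K$. Put $\epsilon_0=1/\log d$, and choose $1/\delta$, then $K$, then $J$ to be large powers of $\log d$. Lemma 3.2 gives new weights $\omega$, of total loss $o(1)$, with
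$$\max_{B\in\mathcal B}\langle B,M(\omega)\rangle\le\epsilon_0/8.$$
Take $B=K^{-1}\sum_{i\le K}x_iy_i^\top$, where $(x_i,y_i)$ are the leading singular pairs, each chosen within a block. It follows that the $K$th singular value of $M(\omega)$ is at most $\epsilon_0/8$.

**Step 3: candidate directions.** A fresh estimate $\hat M(\omega)$ has norm at most $2U$ and fewer than $K$ singular values above $\epsilon_0/4$. Reshape each corresponding left singular vector $x\in\mathbb R^{d^h}$ as a $d\times d^{h-1}$ matrix. Collect its left singular vectors with singular value above $\beta/2$, where $\beta=\epsilon_0/(4KU)$. There are at most $4/\beta^2$ for each $x$. Let $V$ be spanned by all of them and $\theta$. Then $\dim V\lesssim1$.

Call the round *stalled* if
$$|\mathbb E_\omega[f\,p_j]|\le\epsilon_0\qquad\text{for all }f\in\mathcal F_d\text{ and }1\le j\le k. \tag{7}$$
If it is not stalled, some block has $|\langle v^{\otimes h},\hat A\,v^{\otimes h'}\rangle|\ge3\epsilon_0/4$. The small singular values account for at most $\epsilon_0/4$ of this. So one of the selected $x$ has $|\langle x,v^{\otimes h}\rangle|\ge\beta$. The discarded part of the reshaped $x$ accounts for at most $\beta/2$. Hence $\|\Pi_Vv\|\ge\beta/2$, where $\Pi_V$ is the projection onto $V$.

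**Step 4: progress.** Whp $\|\Pi_V(\hat u-u)\|\lesssim m^{-1/2}$. The new vector $\theta'$ therefore satisfies
$$\langle\theta',u\rangle\ge\|\Pi_Vu\|-d^{-\epsilon},\qquad\text{where}\quad\|\Pi_Vu\|^2=\langle\theta,u\rangle^2+\|\Pi_Vv\|^2.$$
No round lowers $\langle\theta,u\rangle^2$ by more than $2d^{-\epsilon}$, and a round that is not stalled raises it by at least $\beta^2/8$. Run $\lceil16/\beta^2\rceil$ rounds. At least one is stalled. If $r=\langle\theta,u\rangle$ at the start of that round, the final output has $\langle\hat\theta,u\rangle\ge|r|-o(1)$.

**Step 5: a stalled round has $|r|\ge r_k(\alpha)-o(1)$.** We may assume $v\neq0$. Let $\bar X^l,\bar Y^l\in\mathbb R^2$ be the coordinates of $X^l,Y^l$ along $\theta$ and $v/\|v\|$. The batch is independent of $\theta$, so the following hold whp in every round:

- $\|G^l\|\le1.5\sqrt d$ for all $l$.
- The empirical law of the $\bar X^l$ has bounded fourth moments, and its distribution function is within $\epsilon_0$ of that of $P^{(r)}$.
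- $n^{-1}\sum_l\min\{c(X^l,Y^l),16d\}\le\alpha+\epsilon_0$. This is Chebyshev's inequality, as the variance is at most $16d\alpha/n$.

Suppose that the claim fails. Then there is a sequence of stalled rounds with these properties, with $d\to\infty$, along which $r\to r_*$ and $|r_*|<r_k(\alpha)\le1$. We check that the measures $\pi_d=n^{-1}\sum_l\omega_l\delta_{(\bar X^l,\bar Y^l)}$ satisfy the conditions of Auxiliary Lemma 5.

Condition (a) is the second property above. For the two distance costs, the first and third properties show that all but $o(n)$ points are good, so the mass of $\pi_d$ tends to one. Retained points have $\|X^l-Y^l\|\le4\sqrt d$, so the truncation does not affect them and $\int c\,d\pi_d\le\alpha+o(1)$. For total variation, at least $(1-\alpha-o(1))n$ points have $X^l=Y^l$. They are good, so they lose only $o(1)$ of mass. This gives (b). Finally, $p_j=\|v\|^j\mathrm{He}_j(\bar Y_2)$ and $\|v\|$ is bounded below, so (7) gives (c).

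Hence $\alpha_k(|r_*|)\le\alpha$, which contradicts $|r_*|<r_k(\alpha)$. ∎

### Proof of Theorem 4.2

**The prior.** By Auxiliary Lemma 4, there is a $(k+1)$-matched $Q$ with $\mathcal W_c(P^{(r)},Q)\le\alpha$ whose density $L$ with respect to $Q_1\otimes\gamma$ satisfies $1/C\le L\le C$. Here $Q_1$ is its first marginal.

Draw $w$ uniformly from the unit sphere of $e_1^\perp$, and set $u=re_1+\sqrt{1-r^2}\,w$. Let $P_1$ have density $L_w(y)=L(y_1,\langle w,y\rangle)$ with respect to $\Pi=Q_1\otimes\gamma^{\otimes(d-1)}$. Coupling optimally in the plane of $e_1$ and $w$, and identically elsewhere, shows that $(u,P_1)$ is admissible.

**Conditioning on the labels.** Let $\hat z$ be the normalized projection of $\sum y_iX_i$ onto $e_1^\perp$. The likelihood of $S_0$ depends on $w$ only through $\rho=\langle w,\hat z\rangle$. Reveal $\rho$ to the learner. With probability $1-o(1)$ we have $\rho^2\le Cm/d$, and we condition on such an outcome $(S_0,\rho)$. Then
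$$w=\rho\hat z+\sqrt{1-\rho^2}\,x,$$
with $x$ uniform on the unit sphere of $\{e_1,\hat z\}^\perp$.

**A reference law.** Let $L_\circ=\mathbb E_\Pi[L_w\mid y_1,\langle\hat z,y\rangle]$. This density is at least $1/C$ and does not depend on $x$. Expanding $L$ in Hermite polynomials of its second argument gives
$$\langle L_w,L_{w'}\rangle_\Pi=\psi(\langle w,w'\rangle),\qquad \psi(q)=1+\sum_{j\ge k+2}\psi_jq^j,$$
with $\psi_j\ge0$ summable. The same expansion gives $\langle L_w,L_\circ\rangle_\Pi=\|L_\circ\|_\Pi^2=\psi(\rho^2)$. With $t=\langle x,x'\rangle$, we get
$$\chi(t):=\langle L_w-L_\circ,L_{w'}-L_\circ\rangle_\Pi=\psi\big(\rho^2+(1-\rho^2)t\big)-\psi(\rho^2).$$
By Taylor's theorem for $|t|\le1/4$, and by boundedness otherwise,
$$\chi(t)\le c_1t+C\big(\rho^{2k}t^2+|t|^{k+2}\big),\qquad 0\le c_1\le C\rho^{2k+2}. \tag{8}$$

**One query.** Let $\Lambda=2d^\delta$, let $E$ be a set of values of $x$ with probability at least $e^{-\Lambda}$, and let $x,x'$ be independent and conditioned on $E$. Coordinates on the sphere are sub-Gaussian with variance proxy $O(1/d)$. Therefore
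$$\mathbb E|t|^j\le(C\Lambda/d)^{j/2}\quad(j\le k+2),\qquad \mathbb Et=\|\mathbb Ex\|^2\le C\Lambda/d.$$
Inserting these in (8), and taking $\delta$ small,
$$\mathbb E\chi(t)\le C\Lambda^{k/2+1}\Big(\frac{(m/d)^k}d+d^{-k/2-1}\Big)\le C\Lambda^{k/2+1}d^{-b_{k+2}(a)}\le\frac{d^{-\epsilon}}n. \tag{9}$$

Fix a query $\varphi$, with means $p_x$ and $p_\circ$ under $L_w$ and $L_\circ$. Replacing $\varphi$ by $1-\varphi$ if needed, assume $p_\circ\le1/2$. We have $\|\varphi\|_\Pi^2\le Cp_\circ$. By Cauchy–Schwarz and (9), for every $E$ as above,
$$\big|\mathbb E[p_x-p_\circ\mid E]\big|\le\Delta:=\sqrt{Cp_\circ d^{-\epsilon}/n}.$$
So each of the sets $\{p_x-p_\circ>\Delta\}$ and $\{p_x-p_\circ<-\Delta\}$ has probability below $e^{-\Lambda}$. Outside them, $p_\circ$ is a valid answer. Indeed, if $p_\circ\le1/n$, then $\Delta\le1/n$. Otherwise $\Delta=o(p_\circ)$, so $p_x(1-p_x)\ge p_\circ/4$.

**All queries.** Let the oracle answer $p_\circ$ whenever this is valid. Fix the learner's random seed, and consider the run in which every answer is $p_\circ$. By a union bound, this is the actual run with probability at least $1-2e^{-d^\delta}$. Its output does not depend on $x$.

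After averaging over $x$, the component of a test point in $\{e_1,\hat z\}^\perp$ is independent of the label and of the other two coordinates, because $x$ and $-x$ have the same law. So any classifier that does not depend on $x$ has average error at least
$$\Phi\Big(-s\sqrt{r^2+(1-r^2)\rho^2}\Big)=\Phi(-sr)-o(1).$$
Similarly, a fixed unit vector has $\langle\theta,u\rangle\le\sqrt{r^2+\rho^2}+|\langle\theta,x\rangle|$, which is $r+o(1)$ in probability. ∎

### Proof of Theorem 4.4

**Part 1.** Auxiliary Lemma 5, applied to nearly optimal couplings, shows that $\alpha_k$ is lower semicontinuous. So the infimum defining $r_k$ is attained, which gives the first claim. If $\alpha_k(r)=0$, the same lemma shows that $P^{(r)}$ is nearly $k$-matched. Then $s^2(1-r^2)=\mathbb E\,\mathrm{He}_2(X_2)\le0$, so $r=1$. By lower semicontinuity, $r_k(\alpha)\to1$ as $\alpha\to0$.

**Part 2.** Both sequences are nondecreasing in $k$ and bounded by their values at $k=\infty$. Take nearly optimal couplings for $\alpha_k(r)$, or for $\alpha_k(r_k(\alpha))$, and let $k\to\infty$. The limit $Q$ in Auxiliary Lemma 5 is then matched to every order. Since $\gamma$ is determined by its moments, $Q=Q_1\otimes\gamma$. This proves both limits.

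For the lower bound, repeat the proof of Theorem 4.2 with $Q=Q_1\otimes\gamma$. Now $P_1$ does not depend on $w$, so it can be given to the learner.

**Part 3.** Let $\nu=\frac12\mathcal N(s,1)+\frac12\mathcal N(-s,1)$. Then $P^{(0)}=\gamma\otimes\nu$ and $\alpha_\infty(0)=\mathcal W_c(\nu,\gamma)$. Let $T$ be the increasing map that transports $\gamma$ to $\nu$. The function $x-T(x)$ is odd, analytic, bounded by $s$ and not identically zero.

Let $\sigma$ be the $(k+1)$th derivative of a smooth compactly supported function. For small $|\epsilon|$, the measure $\gamma_\epsilon=\gamma+\epsilon\sigma\,dx$ is a probability law, and $\gamma\otimes\gamma_\epsilon$ is $k$-matched. Differentiating the one-dimensional formulas for $\mathcal W_c$ in terms of distribution functions, quantiles and densities gives
$$\frac{d}{d\epsilon}\mathcal W_c(\nu,\gamma_\epsilon)\Big|_{\epsilon=0}=\int\phi\,\sigma\,dx.$$
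For the three costs we have, respectively,
$$\phi'=\mathrm{sign}(x-T(x)),\qquad \phi'=2(x-T(x)),\qquad \phi=\tfrac12\mathrm{sign}(1-d\nu/d\gamma).$$
In each case $\phi$ or $\phi'$ is bounded and nonconstant, so $\phi$ is not a polynomial. Hence the derivative is nonzero for some $\sigma$. A suitable sign of $\epsilon$ gives $\alpha_k(0)<\alpha_\infty(0)$. ∎

### Proof of Proposition 5.1

Under $P^{(0)}$, $\mathbb EX_2^2=1+s^2$. If $\mathbb EY_2^2=1$, the triangle inequality in $L^2$ gives
$$\mathbb E\|X-Y\|^2\ge\alpha_*:=(\sqrt{1+s^2}-1)^2,$$
with equality only for $Y=(X_1,X_2/\sqrt{1+s^2})$. This $Y$ is $3$-matched and has
$$\mathbb E[\mathrm{He}_4(Y_2)\mid Y_1]=-2s^4/(1+s^2)^2<0.$$
So it is nearly $4$-matched, and Auxiliary Lemma 4 gives $\alpha_*\le\alpha_2(0)\le\alpha_4(0)\le\alpha_*$.

If $\alpha_6(0)=\alpha_*$, Auxiliary Lemma 5 gives a $5$-matched law at distance at most $\alpha_*$. It must be the law of the $Y$ above, which is not $4$-matched. ∎

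## C Auxiliary lemmas

We use two inequalities of Tropp (2012), for matrices of size $d^{O(1)}$. Each holds in expectation, and with probability $1-d^{-C}$ for any fixed $C$.

- For independent standard Gaussian or Rademacher $g_i$,
$$\Big\|\sum g_iN_i\Big\|\lesssim\max\Big\{\Big\|\sum N_iN_i^\top\Big\|,\Big\|\sum N_i^\top N_i\Big\|\Big\}^{1/2}. \tag{10}$$
- For independent positive semidefinite $N_i$ with $\|N_i\|\le U$,
$$\Big\|\sum N_i\Big\|\lesssim\Big\|\sum\mathbb EN_i\Big\|+U. \tag{11}$$

**Auxiliary Lemma 1 (Expansion).** Let $S_{t;h,h'}=\mathbb E_\omega[f\zeta^tH_hH_{h'}^\top]$. Then $A_{t;h,h'}-S_{t;h,h'}$ is a sum of $O(1)$ remainder terms. Each has norm at most $C\|S_{\tilde t;\tilde h,\tilde h'}\|$, for a triple that is coordinatewise at most $(t,h,h')$ and different from it. This also holds for signed weights. For nonnegative weights,
$$\|S_{t_1+t_2;h,h'}\|\le(\Gamma_{t_1,h}\Gamma_{t_2,h'})^{1/2},\qquad \|A_{t;h,h'}\|\le C(\Gamma^*_{t_1,h}\Gamma^*_{t_2,h'})^{1/2}\quad\text{if }t_1+t_2\ge t.$$

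*Proof.* Divide the slots in (1) into three groups: the copies of $v$, the row slots and the column slots. Fix the pairs of $\mathcal M$ that join different groups, and sum over the pairs within groups. Up to sign and the order of slots, the result is the Kronecker product of $p_{\tilde t}H_{\tilde h}H_{\tilde h'}^\top$ with copies of $I$, $v$ and $v^\top$. These extra factors do not depend on $Y$ and have norm at most one.

The polynomial $p_{\tilde t}=H_{\tilde t}(Y)[v^{\otimes\tilde t}]$ is monic in $\zeta$ with bounded coefficients, and the triple $(t,h,h')$ arises only when no pair joins two groups. This proves the expansion. The bound on $S$ is Cauchy–Schwarz, and the bound on $A$ follows from the two. ∎

**Auxiliary Lemma 2 (Estimation from hints).** If $\omega$ is independent of the hints used, then whp
$$\|\hat A_{t;h,h'}-A_{t;h,h'}\|\lesssim\sum_{1\le i+i'\le t}m^{-(i+i')/2}\,\|A_{t-i-i';\,h+i,\,h'+i'}\|.$$

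*Proof.* Write each hint as $v+g/(s\sqrt m)$ and expand multilinearly. Each error term has some of its $t$ slots filled by independent standard Gaussian vectors, and the rest by $v$. Condition on all but one of these vectors and apply (10). The two quantities on its right side are the norms of the matrices obtained by turning that slot into a column slot or a row slot. Repeat for each remaining Gaussian slot. The tensor is symmetric, so the final matrices are those in the statement. ∎

**Auxiliary Lemma 3 (Good points).** The following hold whp.

(i) For $h\le k$, $\big\|n^{-1}\sum_{l\in\mathcal G}H_h(Y^l)H_h(Y^l)^\top\big\|\lesssim1+d^h/n$.

(ii) Fix $\kappa>0$ and $h'\le h\le k$ with $d^h/n\le d^{-\epsilon}$. For all $B$ with $\|B\|_*\le1$ and $\|B\|_F\le\kappa$,
$$n^{-1}\sum_{l\in\mathcal G}|\langle B,H_{h+h'}(Y^l)\rangle|\lesssim\kappa+d^{-\epsilon/4}.$$

*Proof.* Let $B$ be a tensor of order $j$. We may symmetrize it, since this preserves $\langle B,H_j\rangle$ and does not increase $\|B\|_F$. By (1),
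$$\langle B,H_j(G+\Delta)\rangle=\sum_i\binom ji\big\langle B[H_{j-i}(G),\cdot],\Delta^{\otimes i}\big\rangle.$$
Hermite orthogonality gives $\mathbb E\|B[H_{j-i}(G),\cdot]\|_F^2=(j-i)!\,\|B\|_F^2$. A good point has $\|\Delta\|\le\log d$. So, however $\Delta$ depends on $G$,
$$\mathbb E\big[\mathbf 1_{\rm good}\langle B,H_j(Y)\rangle^2\big]\lesssim\|B\|_F^2. \tag{12}$$
Also $\|H_h(Y)\|_F^2\le Cd^h$ when $\|Y\|\le2\sqrt d$. Part (i) now follows from (11).

In (ii), the mean for each fixed $B$ is $\lesssim\kappa$ by (12). By symmetrization and the contraction principle, the expected supremum of the deviations is at most
$$C\,\mathbb E\Big\|n^{-1}\sum_{l\in\mathcal G}g_lH_{h+h'}(Y^l)\Big\|,$$
where the $g_l$ are Rademacher and the tensor is read as a $d^h\times d^{h'}$ matrix. Auxiliary Lemma 1 reduces this to sums $n^{-1}\sum_{l\in\mathcal G}g_lH_{\tilde h}H_{\tilde h'}^\top$ with $\tilde h,\tilde h'\le h$. By (10) and (i), each has expected norm $\lesssim\sqrt{d^h/n}\le d^{-\epsilon/2}$. Markov's inequality completes the proof. ∎

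**Auxiliary Lemma 4 (Repairing moments).** Let $Q$ be nearly $k$-matched with $\mathcal W_c(P^{(r)},Q)<\infty$, and let $\delta>0$. There is a $(k+1)$-matched $Q'$, with the same first marginal $Q_1$, such that
$$\mathcal W_c(P^{(r)},Q')\le\mathcal W_c(P^{(r)},Q)+\mathrm{pen}(Q)+\delta.$$
Its density with respect to $Q_1\otimes\gamma$ is bounded above and away from zero.

*Proof.* Condition on $Y_1=x$, and let $N\to\infty$ through the integers. We change the law of $Y_2$ in three stages.

First, replace $Y_2$ by $Y_2\mathbf 1\{|Y_2|\le N\}$ plus independent uniform noise on $[-1/N,1/N]$. The Hermite moments of orders $1,\dots,k$ tend to $0,\dots,0,-D(x)$. The moment of order $k+1$, say $\mu_N$, is $o(N)$ because the $k$th moment is finite.

Second, let $\beta_j\sim N^j$ be the average of $\mathrm{He}_j$ on $[N,N+1]$. Add uniform masses $q_\pm\ge0$ on $\pm[N,N+1]$, where
$$q_++q_-=\frac{D(x)}{\beta_k}+\frac{|\mu_N|}{\beta_{k+1}},\qquad q_+-q_-=-\frac{\mu_N}{\beta_{k+1}}.$$
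The added mass is $(D(x)+o(1))N^{-k}$. Since $k$ is even, all Hermite moments of orders $1,\dots,k+1$ now tend to zero.

Third, cancel what remains of these moments with a signed density on $[-1,1]$ of supremum norm $o(1)$. This is possible because the $\mathrm{He}_j$ are linearly independent there. Add $o(1)\cdot\gamma$ to keep the correction nonnegative, and normalize. The resulting law $\nu_{x,N}$ has $k+1$ Gaussian moments and a bounded density with respect to $\gamma$.

For $c=\|\cdot\|^p$, make these changes inside an optimal coupling, attaching the added mass independently. The conditional cost tends to the original one plus $\lim(q_++q_-)N^p$. This limit is $D(x)$ if $p=k=2$, and zero otherwise.

For total variation, disintegrate the common part $P^{(r)}\wedge Q$ as $Q_1(dx)\,\sigma_x$. Each $\sigma_x$ is absolutely continuous, so its truncated and smoothed version converges to it in total variation. Hence the mass of $\sigma_x\wedge\nu_{x,N}$ tends to that of $\sigma_x$.

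In either case, let $N(x)$ be the least $N$ at which the construction is defined and the conditional quantity is within $\delta/3$ of its limit. Where the density bound of $\nu_{x,N(x)}$ exceeds a large constant, use $\gamma$ instead. By dominated convergence, this costs at most $\delta/3$. Finally, mix in a small multiple of $Q_1\otimes\gamma$, at cost at most $\delta/3$. ∎

**Auxiliary Lemma 5 (Limits).** Let $\pi_i$ be measures of mass at most one on pairs $(x,y)\in\mathbb R^2\times\mathbb R^2$. Suppose that:

(a) their first marginals are dominated by probability measures that converge weakly to $P^{(r)}$ and have bounded fourth moments;

(b) for the two distance costs, the mass tends to one and $\limsup\int c\,d\pi_i\le\alpha$; for total variation, $\liminf\pi_i\{x=y\}\ge1-\alpha$;

(c) $\int f(y_1)\mathrm{He}_j(y_2)\,d\pi_i\to0$ for all $f\in\mathcal F$ and $1\le j\le k$.

Let $\nu$ be a subsequential vague limit of the second marginals $\nu_i$, and let $Q$ be its normalization. Then $Q$ is nearly $k$-matched, and
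$$\alpha_k(r)\le\mathcal W_c(P^{(r)},Q)+\mathrm{pen}(Q)\le\alpha.$$

*Proof.* For the distance costs, the $\pi_i$ are tight. A subsequential limit $\pi$ couples $P^{(r)}$ with $Q=\nu$, and has cost at most $\alpha$ by lower semicontinuity. For total variation, the restrictions of the $\pi_i$ to the diagonal are tight by (a). Their limit has mass at least $1-\alpha$ and is dominated by both $P^{(r)}$ and $\nu\le Q$. So $\mathcal W_c(P^{(r)},Q)\le\alpha$ in all cases.

By (c), $\int f(y_1)y_2^k\,d\nu_i$ is bounded for each $f\in\mathcal F$. Uniform integrability gives $\int f\,\mathrm{He}_j\,d\nu=0$ for $1\le j<k$. Since $\mathrm{He}_k$ is bounded below, Fatou's lemma gives $\int f\,\mathrm{He}_k\,d\nu\le0$. As this holds for all $f\in\mathcal F$, the law $Q$ is nearly $k$-matched.

It remains to account for the penalty when $k=2$ and $c$ is the squared distance. Then $\mathrm{pen}(Q)=1-\int y_2^2\,dQ$. Letting $f\uparrow1$ in (c) gives $\liminf\int y_2^2\,d\pi_i\ge1$. By (a) and (b), $\int x_2^4\,d\pi_i$ and $\int y_2^2\,d\pi_i$ are bounded, so $x_2^2$ and $x_2y_2$ are uniformly integrable. Expanding $(x_2-y_2)^2$ yields
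$$\alpha\ge\liminf\int c\,d\pi_i\ge\int c\,d\pi+\mathrm{pen}(Q).$$
The inequality for $\alpha_k(r)$ is Auxiliary Lemma 4. ∎
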